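\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{Sample Recycling for Nested Simulation in Arbitrary Dimension\\ with Application in Estimating Portfolio Loss Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recycling inner samples through likelihood ratios gives nested simulation the convergence rate of ordinary Monte Carlo. However, the second moment of the ratios grows exponentially with the number of risk factors, and every sample must be reweighted for every scenario. We ask whether the rate survives in high dimension. For Gaussian factor models with bounded measurable payoffs, we recycle in only two coordinates and obtain an estimator of the entire loss distribution function with finite expected work. It is unbiased and has finite integrated variance for all positions in two of the underlying assets, outside a set of Hausdorff dimension at most one. Its variance, averaged over the positions, is bounded independently of the dimension. No smoothness, monotonicity or density of the loss is assumed. A central limit theorem and confidence intervals follow. We also show that the averaging is necessary: for a worst-case portfolio, the canonical rate requires a constant exponential in the dimension, whatever the procedure. Nevertheless, by recycling on random sections of logarithmic dimension, we prove that the dimension-free worst-case convergence exponent tends to $1/2$ as the risk horizon shrinks. It tends to $1/3$ as the horizon approaches the next payoff date.

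\medskip\noindent
\emph{Key words}: nested simulation, likelihood ratio method, curse of dimensionality, unbiased estimation, projection theorem, hypercontractivity
\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{nested estimation} problem asks for a property of the random variable
\[
L(X)=\E[H(X,Y)\mid X].
\]
In risk measurement, the outer scenario $X$ describes the market up to a risk horizon, $Y$ describes it afterwards, and $L(X)$ is the portfolio loss at the horizon. Our target is the whole distribution function
\begin{equation}\label{eq:F}
F(t)=\P(L(X)\le t),\qquad t\in\R,
\end{equation}
which determines every law-invariant risk measure. If $L$ could be evaluated exactly, a budget of $\Gamma$ evaluations would estimate $F$ with error of order $\Gamma^{-1/2}$. We call this the \emph{canonical rate}. We ask whether it remains available when $L$ must be simulated and $X$ has many components.

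One line of research simulates each scenario separately, which makes the dimension irrelevant. For a single threshold $t$, the standard procedure has error $\Gamma^{-1/3}$ (Gordy and Juneja, 2010), and sequential allocation improves on this (Broadie et al., 2011). Adaptive multilevel sampling reaches $\Gamma^{-1/2}\log\Gamma$ (Giles and Haji-Ali, 2019; see also Haji-Ali et al., 2022). These results require regularity of the loss distribution near $t$. For the whole function $F$, multilevel methods lose a power of $\Gamma$ that depends on the smoothness of the loss density (Giles et al., 2015). Without such smoothness they give $\Gamma^{-1/3}$ in Wasserstein distance.

A second line pools scenarios through a model of $L$. Regression leaves a bias determined by the basis (Broadie et al., 2015). The rates of kernel methods deteriorate with the dimension unless the smoothness grows with it (Hong et al., 2017; Wang et al., 2024; Chen et al., 2025).

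A third line pools inner samples through likelihood ratios (Feng and Song, 2020; Zhang et al., 2022). The green nested simulation (GNS) procedure of Zhang et al.\ (2022), our starting point, attains the canonical rate with no model error. Its budget does not count the $\Gamma^2$ likelihood ratio evaluations, and its treatment of the indicator function needs smooth joint densities of the losses and the simulation errors. Moreover, when a payoff depends on $d$ Gaussian factors, the likelihood ratio has a second moment exponential in $d$.

We determine when this dependence on the dimension can be removed. The contributions are as follows.
\begin{enumerate}
\item We recycle in two coordinates only and obtain an unbiased estimator of the entire function $F$, with finite variance and finite expected work, all operations included. This holds for every bounded measurable payoff in our model and for all positions in two underlying assets outside a set of Hausdorff dimension at most one. The variance bound, averaged over the positions, does not depend on $d$ (Theorem~\ref{thm:main}).
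\item We prove that no procedure has such a guarantee uniformly over all portfolios. The worst-case constant at the canonical rate is exponential in $d$, and the dimension-free worst-case exponent is strictly below $1/2$ (Theorem~\ref{thm:lower}).
\item We prove that this worst-case exponent nevertheless tends to $1/2$ for short risk horizons, with no exceptional portfolios (Theorem~\ref{thm:section}).
\end{enumerate}

The closest precedent for the first result is Xu and Wang (2026). They integrate out one outer coordinate and obtain $\Gamma^{-1/2}\log\Gamma$ for one threshold, assuming that the loss is monotone and differentiable in that coordinate. We replace those assumptions by the Fourier argument behind the projection theorems of Marstrand (1954), Kaufman (1968) and Falconer (1982). Antithetic differences and randomized levels are known devices (Bujok et al., 2015; Rhee and Glynn, 2015; Blanchet and Glynn, 2015), and a randomized estimator was recently developed for the hockey-stick function (arXiv:2612.06986). Our truncation of the likelihood ratio follows the idea of the fast Gauss transform (Greengard and Strain, 1991). The random sections in the third result were used by Ghazi et al.\ (2018) to reduce the dimension of Gaussian polynomials.

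Section~\ref{sec:approach} gives the model and the procedure. Sections~\ref{sec:inner} and~\ref{sec:dist} analyze the estimators of $L$ and of $F$. Section~\ref{sec:worst} treats worst-case portfolios, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{A Partial Sample Recycling Approach}\label{sec:approach}

\subsection{Nested Simulation in Gaussian Factor Models}

We write $|\cdot|$ for the Euclidean norm.

\begin{assumption}\label{assm:model}
\begin{enumerate}[label=(\Roman*)]
\item For some $d\ge2$ and $r\in(0,1)$, $Y=rX+\sqrt{1-r^2}\,Z$, where $X$ and $Z$ are independent $N(0,I_d)$ vectors.
\item $H(x,y)=\ip{a(x)}{h(y)}$ for measurable maps $a,h:\R^d\to\R^J$ with $|a|\le1$. An outer call at $x$ returns $a(x)$. An inner call at $y$ returns a fresh random vector $\widetilde h(y)$ with mean $h(y)$ and $|\widetilde h(y)|\le1$.
\end{enumerate}
\end{assumption}

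The budget $\Gamma$ is the expected number of calls. The multi-asset Black--Scholes model has this form. Let $\tau$ be the risk horizon and $t_1>\tau$ the next date on which a payoff is monitored. The standardized positions of the Brownian motion at $\tau$ and $t_1$ satisfy (I) with
\[
r=\sqrt{\tau/t_1}.
\]
Further coordinates, ignored by $h$, may describe the path before $\tau$. Drifts are absorbed into $a$ and $h$, and the path after $t_1$ is the randomness of an inner call. Part (II) covers European options on arbitrary baskets and cash flows received before $\tau$. It also covers discretely monitored barrier options, for which a component of $a$ records survival up to $\tau$.

GNS draws the inner samples from $N(0,I_d)$ and reweights them for each scenario. The second moment of its likelihood ratio is $(1-r^2)^{-d}$. Recycling instrument by instrument avoids this only when each instrument depends on few factors.

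Write $X=(U,V)$ with $U\in\R^2$. Suppose that the portfolio also holds positions $\alpha\in\R^2$ in two instruments whose losses per unit, $S(U)\in\R^2$, are known in closed form. The loss distribution is then
\[
F_\alpha(t)=\P\big(L(X)+\ip{\alpha}{S(U)}\le t\big).
\]

\begin{assumption}\label{assm:S}
For some $B<\infty$, $\E|S(U)|\le B$, and $S(U)$ has a density $f_S$ with $(1+z_1^2)(1+z_2^2)f_S(z)\le B$ for all $z$.
\end{assumption}

This holds for nondegenerate normal or lognormal prices, so two of the underlying assets will do. It places no condition on $L$.

\subsection{Sample Recycling in Two Coordinates}

Let $\He_\beta$, $\beta\in\{0,1,\dots\}^2$, be the orthonormal Hermite polynomials for $N(0,I_2)$, and put $|\beta|=\beta_1+\beta_2$. By Mehler's formula, the likelihood ratio of $N(ru,(1-r^2)I_2)$ with respect to $N(0,2I_2)$ is
\begin{equation}\label{eq:mehler}
\sum_\beta r^{|\beta|}\He_\beta(u)\chi_\beta(y'),\qquad \chi_\beta(y')=2e^{-|y'|^2/4}\He_\beta(y').
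\end{equation}
Given $V$, draw $m$ independent inner samples $Y_j=(Y_j',Y_j'')$, with independent components $Y_j'\sim N(0,2I_2)$ and $Y_j''\sim N(rV,(1-r^2)I_{d-2})$. Truncating~\eqref{eq:mehler} at degree $K$ gives an estimator of the loss in every scenario $(u,V)$:
\begin{equation}\label{eq:LmK}
L_{m,K}(u)=\Big\langle a(u,V),\sum_{|\beta|\le K}r^{|\beta|}\He_\beta(u)\widehat c_\beta\Big\rangle,
\qquad \widehat c_\beta=\frac1m\sum_{j=1}^m\chi_\beta(Y_j')\widetilde h(Y_j).
\end{equation}

Put $K_\ell=\lceil \ell/\log_2(1/r)\rceil$. A run at level $\ell\ge0$ has three steps.
\begin{enumerate}
\item (Outer simulation) Draw one $V$ and, independently, $U_1,\dots,U_{2^\ell}\sim N(0,I_2)$.
\item (Inner simulation) Draw $2^\ell$ inner samples and form $L^f=L_{2^\ell,K_\ell}$. If $\ell\ge1$, let $L^a$ and $L^b$ be the estimators $L_{2^{\ell-1},K_{\ell-1}}$ formed from the two halves of these samples.
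\item (Distribution estimation) For a function $M$ of $u$, write $I_M(u;t)=\1\{M(u)+\ip{\alpha}{S(u)}\le t\}$. Return $\Delta_0(t)=I_{L^f}(U_1;t)$ at level $0$. At level $\ell\ge1$, return
\begin{equation}\label{eq:Delta}
\Delta_\ell(t)=2^{-\ell}\sum_{i=1}^{2^\ell}\psi(U_i;t),\qquad \psi=I_{L^f}-\tfrac12(I_{L^a}+I_{L^b}).
\end{equation}
\end{enumerate}
Draw a level $N\ge1$ with probabilities $w_\ell\propto2^{-\ell}\ell^{-4}$, and make independent runs at levels $0$ and $N$. One replication of the procedure is the step function
\begin{equation}\label{eq:W}
W_\alpha=\Delta_0+\Delta_N/w_N.
\end{equation}
The average of $n$ independent replications is denoted by $F_{n,\alpha}$. The same simulation output serves every $\alpha$ and every $t$.

The coefficients $\widehat c_\beta$ are computed once per run. A run therefore takes $2^{\ell+1}$ calls and $O(2^\ell(d+J(K_\ell+1)^2))$ other operations. Hence a replication takes a bounded expected number of calls and $O(d+J)$ expected operations, with a constant depending only on $r$.

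\section{Asymptotic Analysis for Conditional Expectation Estimator $L_{m,K}$}\label{sec:inner}

For a random variable we write $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. Norms of functions of $t$ are written $\|\cdot\|_{L^1}$ and $\|\cdot\|_{L^2}$. We use three classical facts. The second is due to Indritz (1961) and the third to Nelson (1973). O'Donnell (2014) gives an account of the first and third.

\begin{lemma}\label{lem:gauss}
Let $X,X'$ be jointly Gaussian standard vectors with cross-covariance $\varrho I$.
\begin{enumerate}[label=(\roman*)]
\item If $f=\sum_if_i$ is the decomposition of a square-integrable function by Hermite degree, then $\E[f(X')\mid X]=\sum_i\varrho^if_i(X)$.
\item $|\He_\beta(y)|\le e^{|y|^2/4}$. In particular, $|\chi_\beta|\le2$.
\item $\|\He_\beta(U)\|_p\le(p-1)^{|\beta|/2}$ for $p\ge2$. For every Borel set $A$,
\[
\P(X\in A,\ X'\in A)\le\P(X\in A)^{2/(1+|\varrho|)}.
\]
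\end{enumerate}
\end{lemma}

Let $c_\beta=\E[\widehat c_\beta\mid V]$, and let $L_{\infty,K}$ be~\eqref{eq:LmK} with $c_\beta$ in place of $\widehat c_\beta$. The following bounds are proved in Appendix~\ref{app:main}.

\begin{proposition}\label{prop:inner}
Suppose that Assumption~\ref{assm:model} holds, $2\le p\le3$ and $r^2(p-1)<1$. Let $U\sim N(0,I_2)$ be independent of $V$ and of the inner simulation. There is $C=C(r,p)$ such that, for $m\ge1$ and $K'\ge K\ge0$,
\begin{align*}
\|L_{m,K}(U)-L_{\infty,K}(U)\|_p&\le Cm^{-1/2},\\
\|L_{m,K'}(U)-L_{m,K}(U)\|_2&\le C(K+1)r^K,\\
\|L_{\infty,K}(U)-L(U,V)\|_2&\le r^{K+1}.
\end{align*}
\end{proposition}

At level $\ell\ge1$, define
\[
D=\tfrac12(L^a-L^b),\qquad T=L^f-\tfrac12(L^a+L^b).
\]
By linearity, $\frac12(L^a+L^b)=L_{2^\ell,K_{\ell-1}}$. Since $r^{K_\ell}\le2^{-\ell}$, Proposition~\ref{prop:inner} gives
\begin{equation}\label{eq:DT}
\|D(U)\|_p\le C2^{-\ell/2},\qquad \|T(U)\|_2\le C\ell2^{-\ell}.
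\end{equation}

\section{Asymptotic Analysis for Distribution Estimator $F_{n,\alpha}$}\label{sec:dist}

A run costs about $2^\ell$, so we need $\E\|\Delta_\ell\|_{L^2}^2$ to decay faster than $2^{-\ell}$. A single scenario gives only $2^{-\ell/2}$. Averaging over $U$ helps if the losses of the scenarios $(U_i,V)$ are well spread out. We show that, for most $\alpha$, the term $\ip{\alpha}{S(U)}$ spreads them out whatever $L$ may be.

\begin{definition}\label{def:spread}
A probability measure $\mu$ on $[-A,A]^2$ is \emph{$(s,A)$-spread} if every axis-parallel square of side $w\le1$ has mass at most $Aw^s$.
\end{definition}

For example, the uniform distribution on any rectangle is $(2,A)$-spread for some $A$. The next lemma is an estimate of the kind used for projection theorems (see Mattila, 2015). It is proved in Appendix~\ref{app:main}.

\begin{lemma}\label{lem:proj}
Suppose that Assumption~\ref{assm:S} holds and $\mu$ is $(s,A)$-spread. For every complex-valued $g$ with $\E|g(U)|^2<\infty$ and every $|\omega|\ge1$,
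\[
\int\Big|\E\big[g(U)e^{i\omega\ip{\alpha}{S(U)}}\big]\Big|^2\mu(d\alpha)\le16\pi^2AB\,|\omega|^{-s}\,\E|g(U)|^2 .
\]
\end{lemma}

\subsection{Asymptotic Variance}

Let $\mu$ be $(s,A)$-spread with $s>1$, and fix
\begin{equation}\label{eq:p}
2<p<\min\{3,\ 1+s,\ 1+r^{-2}\}.
\end{equation}
Constants $C$ in this section depend only on $r,s,p,A,B$. Fix $\ell\ge1$, and let $\cG$ be generated by $V$ and the inner simulation. Given $\cG$, the summands in~\eqref{eq:Delta} are i.i.d., so
\begin{equation}\label{eq:split}
\E\|\Delta_\ell\|_{L^2}^2\le\E\big\|\E[\psi(U;\cdot)\mid\cG]\big\|_{L^2}^2+2^{-\ell}\,\E\|\psi(U;\cdot)\|_{L^2}^2 .
\end{equation}
Because $|\psi|\le1$,
\[
\|\psi(u;\cdot)\|_{L^2}^2\le\|\psi(u;\cdot)\|_{L^1}\le|T(u)|+|D(u)|.
\]
By~\eqref{eq:DT}, the last term of~\eqref{eq:split} is at most $C2^{-3\ell/2}$ for every $\alpha$.

For the first term, the Fourier transform of $\psi(u;\cdot)$ is $i\omega^{-1}g_\omega(u)e^{i\omega\ip{\alpha}{S(u)}}$, where
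\[
g_\omega=e^{i\omega L^f}-\tfrac12\big(e^{i\omega L^a}+e^{i\omega L^b}\big)=e^{i\omega(L^a+L^b)/2}\big(e^{i\omega T}-\cos\omega D\big).
\]
The function $g_\omega$ does not depend on $\alpha$. Since $1-\cos x\le2|x|^{p/2}$,
\begin{equation}\label{eq:g}
|g_\omega|^2\le2\omega^2T^2+8|\omega|^p|D|^p .
\end{equation}
Plancherel's identity gives
\[
\big\|\E[\psi(U;\cdot)\mid\cG]\big\|_{L^2}^2=\frac1{2\pi}\int_\R\Big|\E\big[g_\omega(U)e^{i\omega\ip{\alpha}{S(U)}}\mid\cG\big]\Big|^2\frac{d\omega}{\omega^2}.
\]
Integrate over $\alpha$. Conditionally on $\cG$, apply Lemma~\ref{lem:proj} when $|\omega|\ge1$ and Jensen's inequality when $|\omega|<1$. By~\eqref{eq:g}, the $\mu$-average of the first term in~\eqref{eq:split} is at most
\[
C\int_\R\min\{1,|\omega|^{-s}\}\Big(\E[T(U)^2]+|\omega|^{p-2}\,\E|D(U)|^p\Big)d\omega .
\]
The integral converges because $s>1$ and $p<1+s$. Together with~\eqref{eq:DT}, this proves the following bound.

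\begin{proposition}\label{prop:var}
Suppose that Assumptions~\ref{assm:model} and~\ref{assm:S} hold, $\mu$ is $(s,A)$-spread with $s>1$, and $p$ satisfies~\eqref{eq:p}. Then
\[
\int\E\|\Delta_\ell\|_{L^2}^2\,\mu(d\alpha)\le C2^{-\ell p/2},\qquad\ell\ge1 .
\]
\end{proposition}

\subsection{Bias and Mean Square Error}

By~\eqref{eq:W}, $\E\|W_\alpha-F_\alpha\|_{L^2}^2$ is at most
\[
\sigma^2(\alpha):=2\,\E\|\Delta_0-F_\alpha\|_{L^2}^2+2\sum_{\ell\ge1}w_\ell^{-1}\,\E\|\Delta_\ell\|_{L^2}^2 .
\]
If $\xi_1,\xi_2$ have distribution functions $G_1,G_2$, then under any coupling
\begin{equation}\label{eq:couple}
\|G_1-G_2\|_{L^2}^2\le\|G_1-G_2\|_{L^1}\le\E|\xi_1-\xi_2| .
\end{equation}
As $|L_{1,0}|\le2$ and $|L|\le1$, this gives $\E\|\Delta_0-F_\alpha\|_{L^2}^2\le3+2B|\alpha|$. Since $p>2$, the series $\sum_\ell2^\ell\ell^42^{-\ell p/2}$ converges. Proposition~\ref{prop:var} therefore yields $\int\sigma^2\,d\mu\le C$.

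Next, let $F^{(\ell)}$ be the distribution function of $L_{2^\ell,K_\ell}(U)+\ip{\alpha}{S(U)}$. Then $\E\Delta_0=F^{(0)}$ and $\E\Delta_\ell=F^{(\ell)}-F^{(\ell-1)}$. By~\eqref{eq:couple} and Proposition~\ref{prop:inner}, $\|F^{(\ell)}-F_\alpha\|_{L^2}\to0$. When $\sigma^2(\alpha)<\infty$, the Cauchy--Schwarz inequality gives $\sum_{\ell\ge1}\E\|\Delta_\ell\|_{L^2}<\infty$. The expectation of~\eqref{eq:W} then telescopes to $F_\alpha$.

Finally, consider the Borel set $\{\alpha:\sigma^2(\alpha)=\infty\}$. Frostman's lemma states that a Borel set of Hausdorff dimension greater than $s$ carries an $(s,A)$-spread measure for some $A$ (Mattila, 2015). If our set had dimension greater than one, this would contradict $\int\sigma^2\,d\mu<\infty$. We have proved the first main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{assm:model} and~\ref{assm:S} hold. The estimator $F_{n,\alpha}$ takes $O(n)$ calls and $O(n(d+J))$ other operations in expectation, and it has the following properties.
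\begin{enumerate}[label=(\roman*)]
\item If $\sigma^2(\alpha)<\infty$, then $F_{n,\alpha}-F_\alpha$ has mean zero in $L^2(\R)$ and
\[
\E\int_\R\big(F_{n,\alpha}(t)-F_\alpha(t)\big)^2dt\le\frac{\sigma^2(\alpha)}n\qquad\text{for all }n\ge1 .
\]
\item The set of $\alpha\in\R^2$ with $\sigma^2(\alpha)=\infty$ has Hausdorff dimension at most one. In particular, it has Lebesgue measure zero.
\item For every $(s,A)$-spread measure $\mu$ with $s>1$,
\[
\int\sigma^2(\alpha)\,\mu(d\alpha)\le C(r,s,A,B).
\]
The constant does not depend on $d$, on $J$, or on the payoffs.
\end{enumerate}
\end{theorem}

The proof does not use the Gaussian law of $(V,Y'')$. The other factors may follow any dynamics that are independent of the two recycled ones. Boundedness of $\widetilde h$ is used only through its moments up to order four under the sampling law. Call options on lognormal assets are therefore covered too, with a constant depending on that fourth moment.

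\subsection{Central Limit Theorem and Confidence Intervals}

When $\sigma^2(\alpha)<\infty$, the replications of $W_\alpha-F_\alpha$ are i.i.d., centered and square-integrable in a separable Hilbert space. The central limit theorem for such spaces applies. By Fubini's theorem, $W_\alpha(t)$ has mean $F_\alpha(t)$ and finite variance for almost every $t$, so the scalar central limit theorem applies as well.

\begin{corollary}\label{cor:clt}
Suppose that the conditions of Theorem~\ref{thm:main} hold and $\sigma^2(\alpha)<\infty$. Then $\sqrt n\,(F_{n,\alpha}-F_\alpha)$ converges in distribution in $L^2(\R)$ to a centered Gaussian element. For almost every $t$ at which $W_\alpha(t)$ has positive variance,
\[
F_{n,\alpha}(t)\pm z_{1-\delta/2}\,\widehat s_n(t)/\sqrt n
\]
is a confidence interval for $F_\alpha(t)$ of asymptotic level $1-\delta$. Here $\widehat s_n(t)$ is the sample standard deviation of the replications and $z_{1-\delta/2}$ is the standard normal quantile.
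\end{corollary}

\section{Analysis for Worst-Case Portfolios}\label{sec:worst}

We now set $\alpha=0$ and require a guarantee for every portfolio. Define
\[
\cE_d(\Gamma)=\inf_{\widehat F}\ \sup\ \E\int_{-1}^1|\widehat F(t)-F(t)|\,dt .
\]
The supremum is over all problems in dimension $d$ that satisfy Assumption~\ref{assm:model} with the given $r$. The infimum is over all randomized procedures with budget at most $\Gamma$ on each problem. They may choose every call adaptively. This Wasserstein error bounds the error in $\E[g(L)]$ for all $1$-Lipschitz $g$ at once.

Without recycling, take $4^j$ inner samples per scenario at level $j$. By~\eqref{eq:couple}, both the $L^1$ bias and the integrated variance of a level difference are $O(2^{-j})$. The usual multilevel allocation then gives the benchmark
\begin{equation}\label{eq:third}
\sup_d\cE_d(\Gamma)\le C\,\Gamma^{-1/3}.
\end{equation}

\subsection{A Lower Bound}

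The exponential constant in GNS cannot be removed by a better procedure. Put
\[
\kappa_1=\tfrac2\pi\arcsin r,\qquad\kappa_2=\tfrac2\pi\arcsin r^2,\qquad Q=\frac{4(1+\kappa_2)^2}{1+\kappa_1^2}.
\]

\begin{theorem}\label{thm:lower}
For every integer $1\le n\le d$ and every $\Gamma\ge4Q^n$,
\[
\cE_d(\Gamma)\ge\frac{(1+\kappa_1^2)^{n/2}}{64\sqrt\Gamma}.
\]
Consequently, for $\Gamma\ge4Q$ and an absolute constant $c>0$,
\[
\sup_d\cE_d(\Gamma)\ge c\,\Gamma^{-\gamma(r)},\qquad\gamma(r)=\frac12-\frac{\log(1+\kappa_1^2)}{2\log Q}<\frac12 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The $L^2$ norm controls the $L^1$ norm on $[-1,1]$, so no procedure satisfies Theorem~\ref{thm:main}(i) and (iii) with $\mu$ replaced by the point mass at zero. Also, $\gamma(r)\to1/3$ as $r\to1$. In that limit, the exponent in~\eqref{eq:third} cannot be improved.

\subsection{Sample Recycling on Random Sections}

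For a worst-case portfolio, the loss may be constant on every slice $\{V=v\}$. We therefore use scenarios that differ in all coordinates. Let $G$ be a $d\times R$ matrix of independent standard normal entries. For each unit vector $\theta\in\R^R$, the scenario $G\theta$ has law $N(0,I_d)$. Two such scenarios have correlation of order $R^{-1/2}$, and Lemma~\ref{lem:gauss}(iii) limits how much their losses can cluster.

The conditional laws of $Y$ in these scenarios are nearly singular when $d$ is large. We take likelihood ratios in $\R^R$ instead, by moving about $v$ of the inner variance into the section. This causes a bias, which we cancel by extrapolating to $v=0$.

Let $r\le1/196$, let $\epsilon=2^{-I}$ with $I\ge1$ an integer, and put
\[
\lambda=\log(1/\epsilon),\qquad k=\lceil1.1\lambda\rceil,\qquad R=\lceil0.4\,k/\sqrt r\,\rceil .
\]
Let $v_0,\dots,v_k$ be the extreme points of the Chebyshev polynomial of degree $k$, mapped to $[r/9,1/9]$. Let $\gamma_0,\dots,\gamma_k$ satisfy $\sum_i\gamma_iP(v_i)=P(0)$ for every polynomial $P$ of degree at most $k$. Put $\Lambda=\sum_i|\gamma_i|$ and $M=\Lambda^2e^{9rR}$.

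A run at level $j\in\{1,\dots,I\}$ has the following steps.
\begin{enumerate}
\item (Outer simulation) Draw $G$ and independent uniform unit vectors $\theta_1,\dots,\theta_{2^j}$.
\item (Inner simulation) To generate one inner sample, choose $i$ with probability $|\gamma_i|/\Lambda$ and draw $\xi\sim N(0,v_iI_R/R)$ and $Z\sim N(0,I_d)$. If $|\xi|>1$, its output is zero. Otherwise make one inner call, and let the output for every scenario $G\theta$ be
\begin{equation}\label{eq:O}
\Lambda\,\mathrm{sign}(\gamma_i)\exp\Big\{\frac R{v_i}\Big(r\ip{\xi}{\theta}-\frac{r^2}2\Big)\Big\}\,\Big\langle a(G\theta),\widetilde h\big(G\xi+\sqrt{1-|\xi|^2}\,Z\big)\Big\rangle .
\end{equation}
Let $\widehat L_j(\theta)$ be a median of $\lceil16\lambda\rceil$ averages, each of $\lceil16M4^j\rceil$ fresh outputs, clipped to $[-1,1]$. Form $\widehat L_{j-1}$ in the same way, with $\widehat L_0=0$.
\item (Distribution estimation) Return
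\[
D_j(t)=2^{-j}\sum_{i=1}^{2^j}\big(\1\{\widehat L_j(\theta_i)\le t\}-\1\{\widehat L_{j-1}(\theta_i)\le t\}\big).
\]
\end{enumerate}
Let $\overline D_j$ be the average of $n_j=\lceil I^24^{-j}e^{2\lambda^2/R}\epsilon^{-2}\rceil$ independent runs, and set
\[
\widehat F(t)=\1\{0\le t\}+\sum_{j=1}^I\overline D_j(t).
\]

\begin{theorem}\label{thm:section}
Suppose that Assumption~\ref{assm:model} holds with $r\le1/196$. Then $\E\|\widehat F-F\|_{L^1}\le18\epsilon$, and the procedure makes at most
\[
C\,\epsilon^{-2-13\sqrt r}\log^4(1/\epsilon)
\]
calls, where $C$ is an absolute constant.
\end{theorem}

The proof is in Appendix~\ref{app:section}. Combining Theorems~\ref{thm:lower} and~\ref{thm:section}, for $r\le1/196$ and large $\Gamma$,
\[
c\,\Gamma^{-\gamma(r)}\le\sup_d\cE_d(\Gamma)\le C\,\Gamma^{-1/(2+13\sqrt r)}\log^2\Gamma .
\]
Both exponents tend to $1/2$ as $r\to0$. Unlike Theorem~\ref{thm:main}, Theorem~\ref{thm:section} counts only calls. Each inner call is accompanied by up to $1/\epsilon$ evaluations of the weight in~\eqref{eq:O}.

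\section{Conclusions}\label{sec:concl}

The canonical rate of sample recycling does not require a likelihood ratio in all risk factors. Two factors suffice for almost every portfolio, and they give unbiased estimation of the whole loss distribution in linear time. For exceptional portfolios the curse of dimensionality is real, but its effect on the convergence exponent vanishes with the risk horizon.

Several questions remain. Theorem~\ref{thm:main} does not certify that a specified position is non-exceptional. The exact worst-case exponent at a fixed $r$ is not determined, and our upper bound improves on~\eqref{eq:third} only for very small $r$. Payoffs that mix the past and the future inseparably fall outside Assumption~\ref{assm:model}. We have not optimized the constants or tested the procedures numerically.

\section*{References}
{\small
\begin{description}[font=\normalfont,itemsep=0pt]
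\item Blanchet, J. H. and Glynn, P. W. (2015). Unbiased Monte Carlo for optimization and functions of expectations via multi-level randomization. \emph{Proc. Winter Simulation Conference}.
\item Broadie, M., Du, Y. and Moallemi, C. C. (2011). Efficient risk estimation via nested sequential simulation. \emph{Management Science} 57.
\item Broadie, M., Du, Y. and Moallemi, C. C. (2015). Risk estimation via regression. \emph{Operations Research} 63.
\item Bujok, K., Hambly, B. M. and Reisinger, C. (2015). Multilevel simulation of functionals of Bernoulli random variables with application to basket credit derivatives. \emph{Methodol. Comput. Appl. Probab.} 17.
\item Chen, Z., Naslidnyk, M. and Briol, F.-X. (2025). Nested expectations with kernel quadrature. arXiv:2502.18284.
\item \emph{Efficient nested simulation for estimating the conditional value-at-risk of a conditional expectation} (2026). arXiv:2612.06986.
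\item Falconer, K. J. (1982). Hausdorff dimension and the exceptional set of projections. \emph{Mathematika} 29.
\item Feng, M. B. and Song, E. (2020). Efficient nested simulation experiment design via the likelihood ratio method. arXiv:2008.13087.
\item Ghazi, B., Kamath, P. and Raghavendra, P. (2018). Dimension reduction for polynomials over Gaussian space and applications. \emph{Proc. Computational Complexity Conference}.
\item Giles, M. B. and Haji-Ali, A.-L. (2019). Multilevel nested simulation for efficient risk estimation. \emph{SIAM/ASA J. Uncertain. Quantif.} 7.
\item Giles, M. B., Nagapetyan, T. and Ritter, K. (2015). Multilevel Monte Carlo approximation of distribution functions and densities. \emph{SIAM/ASA J. Uncertain. Quantif.} 3.
\item Gordy, M. B. and Juneja, S. (2010). Nested simulation in portfolio risk measurement. \emph{Management Science} 56.
\item Greengard, L. and Strain, J. (1991). The fast Gauss transform. \emph{SIAM J. Sci. Stat. Comput.} 12.
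\item Haji-Ali, A.-L., Spence, J. and Teckentrup, A. (2022). Adaptive multilevel Monte Carlo for probabilities. \emph{SIAM J. Numer. Anal.} 60.
\item Hong, L. J., Juneja, S. and Liu, G. (2017). Kernel smoothing for nested estimation with application to portfolio risk measurement. \emph{Operations Research} 65.
\item Indritz, J. (1961). An inequality for Hermite polynomials. \emph{Proc. Amer. Math. Soc.} 12.
\item Kaufman, R. (1968). On Hausdorff dimension of projections. \emph{Mathematika} 15.
\item Marstrand, J. M. (1954). Some fundamental geometrical properties of plane sets of fractional dimensions. \emph{Proc. London Math. Soc.} (3) 4.
\item Mattila, P. (2015). \emph{Fourier Analysis and Hausdorff Dimension}. Cambridge University Press.
\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} 12.
\item O'Donnell, R. (2014). \emph{Analysis of Boolean Functions}. Cambridge University Press.
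\item Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. \emph{Operations Research} 63.
\item Szarek, S. J. (1976). On the best constants in the Khinchin inequality. \emph{Studia Math.} 58.
\item Wang, W., Wang, Y. and Zhang, X. (2024). Smooth nested simulation: Bridging cubic and square root convergence rates in high dimensions. \emph{Management Science} 70.
\item Xu, Y. and Wang, X. (2026). Nested multilevel Monte Carlo with preintegration for efficient risk estimation. arXiv:2604.03122.
\item Zhang, K., Feng, B. M., Liu, G. and Wang, S. (2022). Sample recycling for nested simulation with application in portfolio risk measurement. arXiv:2203.15929.
\end{description}}

\appendix

\section{Auxiliary proofs for Sections~\ref{sec:inner} and~\ref{sec:dist}}\label{app:main}

\begin{proof}[Proof of Proposition~\ref{prop:inner}]
By Lemma~\ref{lem:gauss}(ii), given $V$, $\widehat c_\beta-c_\beta$ is an average of $m$ independent centered vectors of norm at most $4$. Expanding the fourth power gives $\E|\widehat c_\beta-c_\beta|^4\le3\cdot4^4m^{-2}$. Use $|a|\le1$, Minkowski's inequality, the independence of $U$, and Lemma~\ref{lem:gauss}(iii):
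\begin{align*}
\|L_{m,K}(U)-L_{\infty,K}(U)\|_p&\le\sum_\beta r^{|\beta|}\|\He_\beta(U)\|_p\,\|\widehat c_\beta-c_\beta\|_p\\
&\le\frac6{\sqrt m}\sum_{i\ge0}(i+1)\big(r\sqrt{p-1}\big)^i .
\end{align*}
The series converges, which proves the first bound. Since $|\widehat c_\beta|\le2$, the left side of the second bound is at most $2\sum_{i>K}(i+1)r^i$.

For the third bound, note that $2e^{-|y'|^2/4}$ is the density of $N(0,I_2)$ with respect to $N(0,2I_2)$. Thus the $c_\beta$ are the Hermite coefficients of $y'\mapsto\E[h(y',Y'')\mid V]$, and $\sum_\beta|c_\beta|^2\le1$. By Lemma~\ref{lem:gauss}(i),
\[
\E[h(Y)\mid U,V]=\sum_\beta r^{|\beta|}\He_\beta(U)c_\beta .
\]
Orthonormality and $|a|\le1$ complete the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:proj}]
By truncation and Fatou's lemma, we may assume that $S$ is bounded on $\{g\ne0\}$. Put $\varphi(z)=\E[g(U)\mid S(U)=z]f_S(z)$. Then
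\[
\widehat\varphi(x)=\int e^{i\ip{x}{z}}\varphi(z)\,dz=\E\big[g(U)e^{i\ip{x}{S(U)}}\big]
\]
is smooth. On a unit interval, $\sup|f|^2\le2\int(|f|^2+|f'|^2)$. Apply this in each coordinate on each unit square $\square$ of the integer grid. Summing and using Plancherel's identity,
\begin{align*}
\sum_\square\sup_\square|\widehat\varphi|^2&\le4\sum_{\beta\in\{0,1\}^2}\int|\partial^\beta\widehat\varphi|^2\\
&=16\pi^2\int(1+z_1^2)(1+z_2^2)|\varphi(z)|^2dz\le16\pi^2B\,\E|g(U)|^2 .
\end{align*}
The last step uses Assumption~\ref{assm:S} and Jensen's inequality. Each set $\{\alpha:\omega\alpha\in\square\}$ is a square of side $1/|\omega|$, so it has $\mu$-measure at most $A|\omega|^{-s}$. Summing over the squares bounds $\int|\widehat\varphi(\omega\alpha)|^2\mu(d\alpha)$ as claimed.
\end{proof}

\section{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

We bound the average error over a random family of portfolios, as in Assouad's method.

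\emph{The portfolios.} Let $K=2^n$, and let $b(x)\in\{-1,1\}^n$ be the sign pattern of the first $n$ coordinates of $x$. Divide $[-1/2,1/2]$ into $K$ equal intervals $I_b$, one for each pattern, with midpoints $t_b$. Let $\zeta_b$ be independent fair signs, and put
\[
\eta^2=\frac K{16\Gamma},\qquad\nu^2=\Big(\frac{1+\kappa_1^2}2\Big)^n .
\]
The hypothesis $\Gamma\ge4Q^n$ is equivalent to
\begin{equation}\label{eq:eta}
\eta(1+\kappa_2)^n\le\nu/8 .
\end{equation}
In particular, $\eta\le1/8$. Let $a(x)=(t_{b(x)},1)/\sqrt2$. Let an inner call at $y$ return $(1,o)/\sqrt2$, where $o$ is a sign with mean $\eta\zeta_{b(y)}$. Assumption~\ref{assm:model} holds, and
\[
2L(x)=t_{b(x)}+e(x),\qquad e(x)=\eta\,\E[\zeta_{b(Y)}\mid X=x,\zeta].
\]

Two standard normal variables with correlation $\varrho$ have the same sign with probability $\frac12+\frac1\pi\arcsin\varrho$. Hence $\Pi_{bb'}=\P(b(Y)=b'\mid b(X)=b)$ is the $n$th tensor power of the symmetric $2\times2$ matrix with entries $(1\pm\kappa_1)/2$. Each of its rows and columns has squared norm $\nu^2$. The mean of $e(X)$ on $\{b(X)=b\}$, given $\zeta$, is
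\[
M_b=\eta\sum_{b'}\Pi_{bb'}\zeta_{b'} .
\]
Two copies of $Y$ that are independent given $X$ have correlation $r^2$. Averaging over both $X$ and $\zeta$ therefore gives
\begin{equation}\label{eq:e2}
K\,\E[e(X)^2]=\eta^2(1+\kappa_2)^n\le\eta\nu/8 .
\end{equation}

\emph{Estimating the distribution estimates the $M_b$.} Let $F_2$ be the distribution function of $2L$, and let $\widehat F_2(t)=\widehat F(t/2)$. Let $F_*$ be the distribution function of $t_{b(X)}$, and define
\[
\widehat M_b=K\int_{I_b}(F_*-\widehat F_2)\,dt .
\]
Let $\bar e$ be $e$ clipped to $[-1/(2K),1/(2K)]$, so that $|e-\bar e|\le Ke^2/2$. The variable $t_{b(X)}+\bar e(X)$ stays in $I_{b(X)}$. If $\bar F$ is its distribution function given $\zeta$, then $K\int_{I_b}(F_*-\bar F)\,dt$ is the mean of $\bar e(X)$ on $\{b(X)=b\}$. Replace $\bar F$ by $F_2$ using~\eqref{eq:couple}, and replace $\bar e$ by $e$. This gives
\begin{equation}\label{eq:read}
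\frac1K\sum_b\E|\widehat M_b-M_b|\le2\,\E\int_{-1}^1|\widehat F-F|\,dt+K\,\E[e(X)^2].
\end{equation}

\emph{The $M_b$ cannot be estimated accurately.} The likelihood factorizes over $b$. Given the procedure's random choices and observations, the $\zeta_b$ are therefore independent. Denote their posterior means by $m_b$. Outer calls do not change them. An inner call with pattern $b$ and output $o$ replaces $m_b$ by $(m_b+\eta o)/(1+\eta om_b)$, which is a change of at most $2\eta$. The vector $(m_b)$ is a bounded martingale started at zero. At termination,
\[
\sum_b\E[m_b^2]\le4\eta^2\Gamma=K/4 .
\]

Let $\zeta'$ be a conditionally independent draw from the posterior, with corresponding means $M_b'$. Then $\E|\widehat M_b-M_b|\ge\frac12\E|M_b-M_b'|$. The differences $\zeta_{b'}-\zeta'_{b'}$ are conditionally independent and symmetric. Khintchine's inequality states that $\E|\sum_i\pm x_i|\ge(\frac12\sum_ix_i^2)^{1/2}$ for independent fair signs (Szarek, 1976). Thus
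\[
\E|\widehat M_b-M_b|\ge\frac\eta{\sqrt2}\,\E\Big(\sum_{b'}\Pi_{bb'}^2\1\{\zeta_{b'}\ne\zeta'_{b'}\}\Big)^{1/2}\ge\frac\eta{\sqrt2\,\nu}\sum_{b'}\Pi_{bb'}^2\,\frac{1-\E[m_{b'}^2]}2 .
\]
The second inequality uses $\sqrt x\ge x/\nu$ for $0\le x\le\nu^2$. Averaging over $b$, the left side of~\eqref{eq:read} is at least $3\eta\nu/(8\sqrt2)\ge\eta\nu/4$. By~\eqref{eq:e2},
\[
\E\int_{-1}^1|\widehat F-F|\,dt\ge\frac{\eta\nu}{16}=\frac{(1+\kappa_1^2)^{n/2}}{64\sqrt\Gamma}.
\]
This proves the first assertion. For the second, take $n=\lfloor\log(\Gamma/4)/\log Q\rfloor$ and any $d\ge\max\{n,2\}$. \qed

\section{Proof for Theorem~\ref{thm:section}}\label{app:section}

We first bound the extrapolation weights. The $\gamma_i$ are the Lagrange basis polynomials evaluated at $0$. Since $0$ lies outside $[r/9,1/9]$, their signs alternate, as do the values $\pm1$ of the Chebyshev polynomial $\mathcal T_k$ at the nodes. Hence
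\begin{equation}\label{eq:Lambda}
\Lambda=\mathcal T_k\Big(\frac{1+r}{1-r}\Big)\le\Big(\frac{1+\sqrt r}{1-\sqrt r}\Big)^k\le e^{2.01k\sqrt r}.
\end{equation}

\begin{lemma}\label{lem:oracle}
For each unit vector $\theta$ and each $0\le j\le I$,
\[
\P\big(|\widehat L_j(\theta)-L(G\theta)|>2^{-j}\big)\le2\epsilon^2 .
\]
\end{lemma}

\begin{proof}
The case $j=0$ follows from $|L|\le1$. Define
\[
\Phi(\xi)=\E\big[h(G\xi+\sqrt{1-|\xi|^2}\,Z)\mid G\big]\quad\text{for }|\xi|\le1,
\]
and $\Phi(\xi)=0$ otherwise. Then $L(G\theta)=\ip{a(G\theta)}{\Phi(r\theta)}$. The exponential in~\eqref{eq:O} is the likelihood ratio of $N(r\theta,v_iI_R/R)$ with respect to $N(0,v_iI_R/R)$. Its second moment is $e^{r^2R/v_i}\le e^{9rR}$. Write $\E_v$ for integration over $\xi\sim N(r\theta,vI_R/R)$. Given $G$, an output has second moment at most $M$, and its bias is bounded in absolute value by the norm of
\[
\mathcal B=\sum_i\gamma_i\E_{v_i}[\Phi(\xi)]-\Phi(r\theta).
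\]

Decompose $h=\sum_ih_i$ by Hermite degree, and put
\[
\Phi_*(\xi)=\sum_{i\le2k+1}|\xi|^i\,h_i(G\xi/|\xi|).
\]
The polynomial $h_i$ contains only monomials of degrees $i,i-2,\dots$. The $i$th summand is therefore a homogeneous polynomial of degree $i$ in $\xi$. Odd Gaussian moments vanish, so $\E_v[\Phi_*(\xi)]$ is a polynomial in $v$ of degree at most $k$, with value $\Phi_*(r\theta)$ at $v=0$. By the choice of the $\gamma_i$, replacing $\Phi$ by $\Phi-\Phi_*$ does not change $\mathcal B$.

For fixed $\xi\ne0$, the vector $G\xi/|\xi|$ is standard normal, and $\sum_i\|h_i(X)\|_2^2\le1$. We claim that
\[
\|\Phi(\xi)-\Phi_*(\xi)\|_2\le|\xi|^{2k+2},
\]
where the norm is taken over $G$. For $|\xi|\le1$, Lemma~\ref{lem:gauss}(i) identifies the difference with the sum of the terms of degree at least $2k+2$, and the claim follows by orthogonality. For $|\xi|>1$, orthogonality gives $\|\Phi_*(\xi)\|_2\le|\xi|^{2k+1}$.

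A chi-square variable with $R$ degrees of freedom has $(k+1)$th moment $R(R+2)\cdots(R+2k)\le(R+k)^{k+1}$. Since $k/R\le2.5\sqrt r\le5/28$, for $v\le1/9$ we have
\[
\big(\E_v|\xi|^{2k+2}\big)^{1/(2k+2)}\le r+\tfrac13\sqrt{1+k/R}\le e^{-1}.
\]
Minkowski's inequality, \eqref{eq:Lambda} and $k\ge1.1\lambda$ now give
\[
\|\mathcal B\|_2\le(\Lambda+1)e^{-2k-2}\le2e^{-2}e^{-1.85k}\le\epsilon^2/2 .
\]
As $2^{-j}\ge\epsilon$, it follows that $\P(|\mathcal B|>2^{-j-1})\le\epsilon^2$.

Given $G$, Chebyshev's inequality shows that each average is within $2^{-j-1}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, their median is within that distance except with probability at most $e^{-16\lambda/8}=\epsilon^2$. Clipping cannot increase the error.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:section}]
The law of $\widehat L_j(\theta_1)$ is the same in runs at levels $j$ and $j+1$. Hence $\E\widehat F$ is the distribution function of $\widehat L_I(\theta_1)$. By~\eqref{eq:couple} and Lemma~\ref{lem:oracle},
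\begin{equation}\label{eq:bias}
\|\E\widehat F-F\|_{L^1}\le\epsilon+4\epsilon^2\le3\epsilon .
\end{equation}

Fix $j$ and $t\in[-1,1]$. Put $\delta=2^{-j}$, $A_t=\{x:|L(x)-t|\le2\delta\}$ and $p_t=\P(X\in A_t)$. A summand of $D_j(t)$ vanishes unless $G\theta_i\in A_t$ or one of its two estimates exceeds the error bound in Lemma~\ref{lem:oracle}. The latter event has probability at most $4\epsilon^2$. Therefore
\begin{equation}\label{eq:Dj}
\|D_j(t)\|_2\le\Big\|\delta\sum_i\1\{G\theta_i\in A_t\}\Big\|_2+2\epsilon .
\end{equation}

Given $\theta_1$ and $\theta_2$, the vectors $G\theta_1$ and $G\theta_2$ have correlation $\varrho=\ip{\theta_1}{\theta_2}$. Let $\bar p=\min\{1,p_t+\delta\}\ge\epsilon$. By Lemma~\ref{lem:gauss}(iii), both lie in $A_t$ with conditional probability at most
\[
\bar p^{\,2/(1+|\varrho|)}\le\bar p^{\,2-2|\varrho|}\le(p_t+\delta)^2e^{2\lambda|\varrho|}.
\]
The variable $\varrho$ is symmetric, and its even moments are at most those of $N(0,1/R)$. Hence $\E e^{2\lambda|\varrho|}\le2e^{2\lambda^2/R}$. The diagonal terms contribute $\delta p_t\le(p_t+\delta)^2$ to the square of the norm in~\eqref{eq:Dj}. Thus
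\[
\|D_j(t)\|_2\le\sqrt3\,(p_t+\delta)e^{\lambda^2/R}+2\epsilon .
\]
For any loss distribution, $\int p_t\,dt=4\delta$. Also, $D_j$ vanishes outside $[-1,1]$. Consequently,
\[
\E\|\overline D_j-\E D_j\|_{L^1}\le n_j^{-1/2}\int_{-1}^1\|D_j(t)\|_2\,dt\le15\,\delta e^{\lambda^2/R}n_j^{-1/2}\le15\epsilon/I .
\]
Summing over $j$ and adding~\eqref{eq:bias} gives the error bound $18\epsilon$.

A run at level $j$ makes $O(\lambda M4^j)$ calls, and $n_j\le2I^24^{-j}e^{2\lambda^2/R}\epsilon^{-2}$. The total number of calls is therefore $O(\lambda^4Me^{2\lambda^2/R}\epsilon^{-2})$. Finally, \eqref{eq:Lambda} and the definitions of $k$ and $R$ give
\[
\log M+\frac{2\lambda^2}R\le(4.02+3.6)k\sqrt r+9r+\frac{5\lambda^2\sqrt r}k\le13\lambda\sqrt r+1 ,
\]
which is the stated bound on the budget.
\end{proof}

\end{document}
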